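# EXACT MINIMAX RISK IN THE SPARSE ZONE FOR WHITE NOISE AND LONG-MEMORY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a Besov, Sobolev or bounded variation ball, with smoothness $\sigma$ and integrability $1\le p<\infty$, is observed in fractional Gaussian noise of known level and known index $1/2\le H<1$. We determine the minimax $L^r$ risk up to a factor $1+o(1)$ throughout the sparse zone $1/p-1/r<\sigma<(1-H)(r-p)/p$. For $r<\infty$ the constant is the best constant in a Gagliardo–Nirenberg inequality involving the Cameron–Martin norm of the noise. For $r=\infty$ it is half of that constant. Both results appear to be new even for white noise.

For $r<\infty$ we prove three further results. One wavelet estimate attains the constant in probability for all these balls and losses, up to a prescribed order of smoothness. Every coordinatewise wavelet rule misses the constant under $r$th power loss, and in white noise it needs at least twice as many observations. The same constant holds for regression with bounded $f$ and $\sigma>1/p$, when the errors are Gaussian with a spectral density of fractional type.

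## 1. Introduction

Suppose that

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the errors form a centered stationary Gaussian sequence. They have long memory when their correlation at lag $k$ decays like $k^{2H-2}$ for some $H\in(1/2,1)$. Independent and short-memory errors correspond to $H=1/2$.

Wang (1996) replaced (1) by a continuous model driven by fractional Gaussian noise. He found the minimax rate for squared error over balls of $B^\sigma_{p,q}$ when $\sigma>(1-H)(2-p)/p$, and showed that level-dependent thresholding comes within a constant factor of the minimax risk. His proof rests on the near independence of the wavelet coefficients of the noise, which allows their correlations to be ignored at the price of unspecified constants. Johnstone and Silverman (1997) and Johnstone (1999) developed adaptive thresholds. Kulik and Raimondo (2009) obtained rates for $L^r$ losses, and Schmidt-Hieber (2014) proved asymptotic equivalence of the discrete and continuous fractional models over certain Sobolev ellipsoids.

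Rates do not tell us how large the risk is, or whether anything is lost by treating coefficients one at a time. We answer both questions on the other side of Wang's condition. For $L^r$ loss that condition reads $\sigma>(1-H)(r-p)/p$. The reverse inequality, together with the embedding condition $\sigma>1/p-1/r$, defines the *sparse zone*. This zone requires $r>1/(1-H)$, so it does not contain $L^2$ loss. Its rates in white noise go back to Nemirovskii (1985) and Donoho, Johnstone, Kerkyacharian and Picard (1995).

Few exact constants are known for classes of finite smoothness, even in white noise. Pinsker (1980) treated ellipsoids under $L^2$ loss. Korostelev (1993) and Donoho (1994) treated Hölder balls under uniform loss. Donoho and Johnstone (1994, 1998) found the exact risk for $\ell^p$ balls and, under $L^2$ loss, for Besov bodies in sequence space; see also Zhang (2005). The closest result in the sparse zone is due to Tsybakov (1998). He found the exact constant for *adaptive* estimation over $L^2$ Sobolev balls under uniform loss. That constant includes a price for adaptation. We know of no earlier determination of the minimax constant of a Sobolev or Besov ball under $L^r$ loss in the sparse zone.

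We show that this constant is determined by the best $K$ in an inequality

$$\|g\|_r\le K\,[g]^{1-\rho}\,\|g\|_H^{\rho},$$

where $[\cdot]$ is the seminorm defining the ball and $\|\cdot\|_H$ is the Cameron–Martin norm of the noise. For large $q$ a vector form of the inequality is needed. As an example, in white noise of level $n^{-1/2}$ and for $3<r<\infty$,

$$\inf_{\tilde f}\ \sup_{\mathrm{TV}(f)\le C}E\|\tilde f-f\|_r^r\ \sim\ \Big(\frac C2\Big)^{r-2}\,\frac{2\log n}{n}.\tag{2}$$

The least favorable functions are narrow bumps at unknown locations, just too weak to be detected. An efficient estimate must detect every stronger bump, whatever its shape. It must also avoid retaining only part of a weak bump, because a partial wavelet sum can have larger $L^r$ norm than the whole. We therefore test slowly growing blocks, using their full covariance, and let the shrinkage weights vary slowly with position and scale.

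Several ingredients are borrowed. The link with optimal recovery and rescaling comes from Donoho and Low (1992) and Donoho (1994). Pooling of neighboring coefficients appears in Cai and Silverman (2001). Thresholds that grow with the resolution level appear in Delyon and Juditsky (1996) and Dümbgen and Spokoiny (2001). The extraction of limiting profiles follows an idea of Gérard (1998) and Jaffard (1999).

Section 2 describes the model, the estimate and the main results. Section 3 states the result for regression. Sections 4 to 7 contain the proofs, and Section 8 discusses their scope.

## 2. The model and the main results

We observe

$$Y(dx)=f(x)\,dx+\delta\,B_H(dx),\qquad x\in[0,1],\tag{3}$$

where $B_H$ is a fractional Brownian motion with $\operatorname{Var}B_H(1)=1$. Both $H\in[1/2,1)$ and $\delta$ are known, and limits are taken as $\delta\to0$. Write

$$Y(u)=\int u\,dY,\qquad Z(u)=\int u\,dB_H,\qquad \beta=1-H,\qquad L=\log(1/\delta).$$

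With $\hat u(\xi)=\int e^{-i\xi x}u(x)\,dx$ and $c_H=\sin(\pi H)\Gamma(2H+1)$, put

$$\|u\|_*^2=\operatorname{Var}Z(u)=\frac{c_H}{2\pi}\int|\hat u|^2|\xi|^{1-2H}d\xi,\qquad \|g\|_H^2=\frac1{2\pi c_H}\int|\hat g|^2|\xi|^{2H-1}d\xi .$$

These norms are dual to each other. The second is the norm of the homogeneous Sobolev space $\mathcal H=\dot H^{H-1/2}(\mathbb R)$. We use three standard facts: $\mathcal H$ embeds in $L^{1/\beta}$, the space $C_c^\infty$ is dense in $\mathcal H$, and multiplication by a $C_c^\infty$ function is bounded on $\mathcal H$. For background see Bahouri, Chemin and Danchin (2011), Chapter 1.

### 2.1. Function classes and the constant

Let $m\ge1$ be an integer, $0<\sigma\le m$, $1\le p<\infty$ and $1\le q\le\infty$, with $q=\infty$ if $\sigma=m$. For a function on $[0,1]$ or on $\mathbb R$, set

$$[f]=\big\|\,t^{-\sigma}\|\Delta_t^mf\|_p\,\big\|_{L^q((0,\infty),\,dt/t)}.\tag{4}$$

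Here $\Delta^m_t$ is the $m$th difference with step $t$, and the $L^p$ norm is taken over the set where that difference is defined. Our class is

$$\mathscr F=\{f\in L^p[0,1]:[f]\le C\}.$$

For $\sigma<m$ it is a Besov ball. For $\sigma=m$ we have $[f]=\|f^{(m)}\|_p$, read as the total variation of $f^{(m-1)}$ when $p=1$. No boundary conditions are imposed.

Throughout we assume that

$$\frac1p-\frac1r<\sigma<(1-H)\,\frac{r-p}{p}.\tag{5}$$

For $r=\infty$ this means $\sigma>1/p$. Define

$$s=\sigma-\frac1p,\qquad \rho=\frac{s+1/r}{s+\beta},\qquad \tau=\Big(\frac{2L}{s+\beta}\Big)^{1/2},\qquad \phi=C^{1-\rho}(\delta\tau)^\rho.\tag{6}$$

Condition (5) gives $s+1/r>0$, $\beta>1/r$, $0<\rho<1$ and $(1-\rho)r>p$.

For a finite tuple $\mathbf g=(g_1,\dots,g_k)$ of functions on $\mathbb R$, let $\|\mathbf g\|_r$ be the $\ell^r$ norm of $(\|g_i\|_r)_i$. Define $[\mathbf g]$ by (4), with the same convention for $\|\Delta_t^m\mathbf g\|_p$, and put $\|\mathbf g\|_H=\max_i\|g_i\|_H$. Let $K$ be the least constant such that

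$$\|\mathbf g\|_r\le K\,[\mathbf g]^{1-\rho}\,\|\mathbf g\|_H^\rho\tag{7}$$

for all finite tuples of $C_c^\infty$ functions. Lemma 3 shows that $0<K<\infty$. It also shows that single functions suffice in (7) when $\sigma=m$ or $q\le(1-\rho)r$. This covers all Sobolev and bounded variation balls, all $q\le p$, and $r=\infty$.

### 2.2. Wavelet estimates

Fix an integer $M\ge m$. We use the piecewise polynomial wavelets of Alpert (1993). For a dyadic interval $I$, let $W_I$ consist of the functions that are supported in $I$, are polynomials of degree less than $M$ on each half of $I$, and have $M$ vanishing moments. Let $Q_I$ be the orthogonal projection on $W_I$. Let $P_0$ be the projection on the polynomials of degree less than $M$ on $[0,1]$. These finite rank projections can be applied to $Y$.

Set $b=\lceil\sqrt{\log L}\,\rceil$. For $I=[k2^{-j},(k+1)2^{-j})\subset[0,1]$, of level $j$, let $I^*$ be the union of $I$ and its $b$ neighbors of the same length on each side, intersected with $[0,1]$. Let $V_I\supset W_I$ consist of the functions that

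- are supported in $I^*$,
- are polynomials of degree less than $M$ on each dyadic interval of level $j+b$, and
- have $M$ vanishing moments.

Define

$$T_I=\sup_{u\in V_I}\frac{|Y(u)|}{\delta\|u\|_*},\qquad t_I=\sqrt{2\log N_I}+L^{1/4},\qquad N_I=\min(k+1,2^j-k).$$

Thus $T_I$ is the Mahalanobis norm of a block of observations. Given a finest level $J$, the set of flagged intervals is

$$\mathscr A=\{I\text{ of level at most }J:\ T_I>t_I\}.$$

Join each dyadic interval to its parent, its two children and the adjacent intervals of the same length. Let $d$ be the resulting graph distance. The estimate is

$$\hat f_J=P_0Y+\sum_I w_I\,Q_IY,\qquad w_I=\big(1-d(I,\mathscr A)/b\big)_+,\tag{8}$$

with all $w_I=0$ if $\mathscr A$ is empty.

### 2.3. Exact asymptotics of the minimax risk

Fix a finite $\nu$ with $1\le\nu\le r$, and let

$$R(\delta;\mathscr F)=\inf_{\tilde f}\sup_{f\in\mathscr F}\big(E\|\tilde f-f\|_r^\nu\big)^{1/\nu}.$$

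**Theorem 1.** *Assume (5). Then*

$$R(\delta;\mathscr F)\sim K\phi\quad\text{if }r<\infty,\qquad R(\delta;\mathscr F)\sim\tfrac12K\phi\quad\text{if }r=\infty .$$

*For $r<\infty$ this risk is attained by (8) with $J=J_s=\lceil L/\{(s+\beta)\log2\}\rceil$.*

**Theorem 2.** *Let $J=\lfloor L^2\rfloor$, so that (8) depends only on $\delta$, $H$ and $M$. For every class with $m\le M$, every $r<\infty$ satisfying (5), and every $\eta>0$,*

$$\sup_{f\in\mathscr F}P\{\|\hat f_J-f\|_r>(1+\eta)K\phi\}\to0,$$

$$\inf_{\tilde f}\sup_{f\in\mathscr F}P\{\|\tilde f-f\|_r>(1-\eta)K\phi\}\to1 .$$

Next let $\psi$ be a Daubechies wavelet, and write $\psi_\lambda(x)=2^{j/2}\psi(2^jx-k)$ for $\lambda=(j,k)\in\mathbb Z^2$. Fix a level $j_0$. Call $\tilde f$ *coordinatewise* if $\int\tilde f\psi_\lambda$ is a function of $Y(\psi_\lambda)$ alone whenever $j\ge j_0$ and $\psi_\lambda$ is supported in $[1/4,3/4]$. The function may depend on $\lambda$, $\delta$ and $\mathscr F$. Hard and soft thresholding with arbitrary nonrandom level-dependent thresholds are examples. Let $R_W$ be the minimax risk among coordinatewise estimates, and let

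$$\kappa=\sup_{\lambda\ne\mu}|\operatorname{Corr}\{Z(\psi_\lambda),Z(\psi_\mu)\}| .$$

**Theorem 3.** *Assume (5) and $\nu=r<\infty$. Then $\kappa<1$ and*

$$\liminf_{\delta\to0}\frac{R_W(\delta;\mathscr F)}{R(\delta;\mathscr F)}\ge\Big(\frac2{1+\kappa}\Big)^{\rho/2}>1 .$$

In white noise $\kappa=0$, and with $\delta=n^{-1/2}$ the risk is proportional to $(\log n/n)^{\rho/2}$. The asymptotic efficiency of any coordinatewise rule is therefore at most $1/2$.

*Example 1.* Let $H=1/2$ and $m=\sigma=p=1$. For finite $r$, (5) says that $r>3$, and $\rho=2/r$. We have

$$\|g\|_r^r\le\|g\|_\infty^{r-2}\|g\|_2^2\le(\|g'\|_1/2)^{r-2}\|g\|_2^2,$$

and smoothed indicators approach equality. Hence $K^r=2^{2-r}$, which gives (2). For $H=1/2$, $m=\sigma=1$ and other $p$, the best constant was found by Sz.-Nagy (1941).

*Example 2.* Let $p=2$, $\sigma=m$ and $r=\infty$, with $H$ arbitrary. By dilation, $K^2$ is the supremum of $g(0)^2/\{\rho\|g\|_H^2+(1-\rho)\|g^{(m)}\|_2^2\}$. The Cauchy–Schwarz inequality in the Fourier domain gives

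$$K^2=\frac1\pi\int_0^\infty\frac{d\xi}{\rho c_H^{-1}\xi^{2H-1}+(1-\rho)\xi^{2m}}=\frac{c_H^\rho}{\rho^\rho(1-\rho)^{1-\rho}(2m+1-2H)\sin\pi\rho}.$$

## 3. Nonparametric regression

In model (1), suppose that for some $v>0$

$$\operatorname{Cov}(\varepsilon_0,\varepsilon_k)=\frac{v^2c_H}{2\pi}\int_{-\pi}^{\pi}e^{ik\xi}\,|\xi|^{1-2H}\Lambda(\xi)\,d\xi,\tag{9}$$

where $\Lambda$ is bounded away from $0$ and $\infty$, and $\Lambda(\xi)\to1$ as $\xi\to0$. This includes independent errors, fractional Gaussian noise, and invertible ARMA and long-memory fractional ARIMA processes. Let $R_n$ be the minimax risk, defined as in Section 2.3, over the continuous $f\in\mathscr F$ with $\|f\|_\infty\le C$.

**Theorem 4.** *Assume (5) and (9), with $\sigma>1/p$ and $r<\infty$. Then $R_n\sim K\phi$, where $\phi$ is given by (6) with $\delta=vn^{H-1}$.*

The proof in Section 7 is direct and does not use equivalence of experiments.

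## 4. Wavelet coefficients and the inequality

The letter $c$ denotes constants that may depend on $H$, $M$, $r$, $\nu$ and the parameters of the class. For every such constant, $c^b=L^{o(1)}$. Put

$$\mu_I=\sup_{u\in V_I}\frac{|\int fu|}{\delta\|u\|_*}.$$

A *grid* is a nested family of partitions of $\mathbb R$ into intervals of lengths $\ell\in2^{\mathbb Z}$. Sums over $\ell$ always run over powers of two.

**Lemma 1.** (i) *For $u\in W_I$ we have $\|u\|_*\asymp|I|^H\|u\|_\infty$ and $\|u\|_2\asymp|I|^{1/2}\|u\|_\infty$. For $u\in V_I$ we have $\|u\|_\infty\le c^b|I|^{-H}\|u\|_*$.*

(ii) *For $f\in\mathscr F$ and every dyadic length $\ell\le1$,*

$$\Big(\sum_{|I|=\ell}\|Q_If\|_\infty^p\Big)^{1/p}\le cC\ell^{s},\qquad \Big(\sum_{|I|=\ell}\mu_I^p\Big)^{1/p}\le c^b\,\frac{C\ell^{s+\beta}}{\delta}.\tag{10}$$

*The first bound also holds, for all $\ell$ and with $[\mathbf g]$ in place of $C$, for a tuple whose entries are expanded on arbitrary grids. The sum then runs over the entries as well.*

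*Proof.* The two equivalences follow from scaling and finite dimensionality. Let $u\in V_I$, and let $u_0$ be its restriction to one polynomial piece, of length $\ell_0=2^{-b}|I|$. Since $\hat u_0(\xi)=O(1/|\xi|)$ and $H<1$, we have $u_0\in\mathcal H$. By duality and scaling,

$$\|u_0\|_2^2=\int uu_0\le\|u\|_*\|u_0\|_H\le c\,\ell_0^{1/2-H}\|u\|_*\|u_0\|_2 .$$

Thus $\|u_0\|_\infty\le c\ell_0^{-H}\|u\|_*$, which proves (i).

For any interval $I$, let $D(f,I)$ be the $L^1(I)$ distance from $f$ to the polynomials of degree less than $m$. Whitney's theorem with the averaged modulus of smoothness [DeVore and Lorentz (1993), Chapter 6] states that

$$D(f,I)\le\frac c{|I|}\int_0^{|I|/m}\int_{\{x:\ x,\,x+mt\in I\}}|\Delta_t^mf(x)|\,dx\,dt.\tag{11}$$

The inequalities of Hölder and Minkowski give

$$\Big(\sum_{|I|=\ell}D(f,I)^p\Big)^{1/p}\le c\,\ell^{-1/p}\int_0^\ell\|\Delta_t^mf\|_p\,dt\le c\,[f]\,\ell^{s+1}.\tag{12}$$

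The same computation applies to tuples. With $c^b$ in place of $c$, it applies to the intervals $I^*$. Now (ii) follows from (i) and the bounds $\|Q_If\|_\infty\le cD(f,I)/|I|$ and $|\int fu|\le\|u\|_\infty D(f,I^*)$ for $u\in V_I$. ∎

If $r<\infty$, put $\bar r=r$. If $r=\infty$, fix a finite $\bar r>\max\{\nu,\,p(s+\beta)/\beta\}$. In both cases $\bar r>p$, and the exponents

$$e_1=\beta-\frac1r,\qquad e_2=e_1-\frac{p(s+\beta)}{\bar r}$$

are positive. For finite $r$, the condition $e_2>0$ is exactly the right inequality in (5). For $u_I\in W_I$, disjointness of supports gives

$$\Big\|\sum_{|I|=\ell}u_I\Big\|_r\le\ell^{-e_1}\Big(\sum_{|I|=\ell}\big(\ell^\beta\|u_I\|_\infty\big)^{\bar r}\Big)^{1/\bar r}.\tag{13}$$

For $0<\eta<1$ define

$$\omega(\eta)=\sum_{\ell<\eta}\ell^{s+1/r}+\sum_{\ell>1/\eta}\ell^{-e_2}+\sum_\ell\min\big(\ell^{s+1/r},\ \eta^{1-p/\bar r}\ell^{-e_2}\big).$$

By dominated convergence, $\omega(\eta)\to0$ as $\eta\to0$.

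**Lemma 2.** *Let $\mathbf g$ be a tuple in $\mathcal H$ with $[\mathbf g]\le A$ and $\|\mathbf g\|_H\le A$. Then $\|\mathbf g\|_r\le cA$. Suppose further that each entry has a grid and a finite subset $S_i$ of that grid such that $|I|^\beta\|Q_Ig_i\|_\infty\le A\eta$ whenever $I\notin S_i$ and $\eta\le|I|\le1/\eta$. Then*

$$\Big\|\Big(g_i-\sum_{I\in S_i}Q_Ig_i\Big)_i\Big\|_r\le cA\,\omega(\eta).$$

*Proof.* Take $A=1$. Since $\|g_i\|_{1/\beta}\le c$, the projections of $g_i$ on coarser and coarser piecewise polynomials tend to zero uniformly. Hence $g_i=\sum_IQ_Ig_i$. For the same reason the numbers $a_{i,I}=|I|^\beta\|Q_Ig_i\|_\infty$ are bounded by $c$. By Lemma 1, the sum of $a_{i,I}^p$ over all $i$ and all $|I|=\ell$ is at most $c\ell^{p(s+\beta)}$.

It follows from (13) that any collection of terms of length $\ell$ with $a_{i,I}\le a$ has norm at most

$$c\min\big(\ell^{s+1/r},\ a^{1-p/\bar r}\ell^{-e_2}\big).\tag{14}$$

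Summing over $\ell$ with $a=c$ proves the first claim. For the second, use $a=\eta$ when $\eta\le\ell\le1/\eta$. ∎

**Lemma 3.** *We have $0<K<\infty$, and (7) holds for every finite tuple in $\mathcal H$ with $[\mathbf g]<\infty$. If $\sigma=m$ or $q\le(1-\rho)r$, then $K$ equals the best constant for single functions.*

*Proof.* Replacing $\mathbf g$ by $a\,\mathbf g(\cdot/h)$ multiplies $\|\mathbf g\|_r$, $[\mathbf g]$ and $\|\mathbf g\|_H$ by $ah^{1/r}$, $ah^{-s}$ and $ah^\beta$, respectively. The ratio of the two sides of (7) is unchanged, and the last two quantities can be given any positive values. Thus Lemma 2 gives $K<\infty$. Clearly $K>0$.

Now let $\mathbf g$ be a tuple in $\mathcal H$ with $[\mathbf g]<\infty$. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $0$. By scaling, the multipliers $\chi(\cdot/R)$ are uniformly bounded on $\mathcal H$. By density, $\chi(\cdot/R)g_i\to g_i$ in $\mathcal H$ as $R\to\infty$. We claim that

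$$\limsup_{R\to\infty}\,[\chi(\cdot/R)\mathbf g]\le[\mathbf g].\tag{15}$$

Put $\mathbf G=R^{-s}\mathbf g(R\,\cdot)$. Then $[\mathbf G]=[\mathbf g]$ and $[\chi(\cdot/R)\mathbf g]=[\chi\mathbf G]$, while $\|G_i\|_{1/\beta}=O(R^{-s-\beta})$. Choose a noninteger $\sigma'$ with $\max(0,\sigma-1)<\sigma'<\sigma$. By compact embedding, $G_i\to0$ in $B^{\sigma'}_{p,\infty}$ on every bounded interval. Marchaud's inequality [DeVore and Lorentz (1993), Chapter 2] then gives, on bounded intervals,

$$\|\Delta_t^kG_i\|_p=o(1)\,t^{\min(k,\sigma')},\qquad 0\le k<m,$$

uniformly in $t\le1$. We use this in the identity

$$\Delta_t^m(\chi G_i)(x)=\sum_{l=0}^m\binom ml\Delta_t^l\chi(x)\,\Delta_t^{m-l}G_i(x+lt).$$

The terms with $l=0$ contribute at most $[\mathbf G]$ to the seminorm. For $t\le1$, the $L^p$ norm of a term with $l\ge1$, multiplied by $t^{-\sigma}$, is $o(1)\,t^{\min(m-\sigma,\ l+\sigma'-\sigma)}$. The exponent is positive if $\sigma<m$. It is zero if $\sigma=m$, and in that case $q=\infty$. For $t>1$ we have $\|\Delta_t^m(\chi G_i)\|_p\le2^m\|\chi G_i\|_p=o(1)$. This proves (15).

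Convolution with a smooth probability density increases neither $[\cdot]$ nor $\|\cdot\|_H$. Truncation, convolution and Fatou's lemma therefore extend (7) to $\mathbf g$.

The last assertion is immediate for $r=\infty$. Otherwise put $a=(1-\rho)r>p$. We have $\sum_i[g_i]^a\le[\mathbf g]^a$. For $q\le a$ this follows from Minkowski's inequality, and for $\sigma=m$ from $[\mathbf g]^p=\sum_i[g_i]^p$. Now sum the $r$th powers of the inequalities for the single functions $g_i$. ∎

## 5. Upper bounds

Let $h$ be the power of two for which

$$\gamma_\delta=\frac{\delta\tau}{Ch^{s+\beta}}\in[1,2^{s+\beta}).$$

Then $2\log(1/h)\sim\tau^2$. A bump $f=Ch^sg((\cdot-x)/h)$ on $\mathbb R$ satisfies

$$[f]=C[g],\qquad \frac{\|f\|_H}{\delta}=\frac{\tau\|g\|_H}{\gamma_\delta},\qquad \|f\|_r=\phi\,\gamma_\delta^{-\rho}\|g\|_r.\tag{16}$$

All assertions below may be proved along subsequences, so we assume that $\gamma_\delta\to\gamma$.

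**Proposition 1.** *Assume (5), with $r=\infty$ allowed. Uniformly over $\mathscr F$, the variable $(\|\hat f_J-f\|_r/\phi-K)_+$ tends to zero in $\bar r$th mean if $J=J_s$, and in probability if $J=\lfloor L^2\rfloor$.*

The proof occupies Sections 5.1 to 5.3. We have

$$\hat f_J-f=\delta\Big(P_0Z+\sum_Iw_IQ_IZ\Big)-\sum_I(1-w_I)Q_If.\tag{17}$$

From now on we write lengths as $|I|=\ell h$. If $u_I\in W_I$ and $|I|^\beta\|u_I\|_\infty\le\delta\tau a_I$, then (13) becomes

$$\Big\|\sum_{|I|=\ell h}u_I\Big\|_r\le c\,\phi\,\ell^{-e_1}\Big(\sum_{|I|=\ell h}a_I^{\bar r}\Big)^{1/\bar r}.\tag{18}$$

Let $\zeta_I$ and $\zeta_I^*$ be the suprema of $|Z(u)|/\|u\|_*$ over $W_I$ and $V_I$, respectively. They are norms of standard Gaussian vectors, of dimensions $M$ and at most $c^b$. By Lemma 1, $|I|^\beta\|Q_IZ\|_\infty\le c\zeta_I$.

### 5.1. The noise term

The term $\delta P_0Z$ has order $\delta=o(\phi)$. Since $T_I\le\mu_I+\zeta_I^*$, every flagged interval belongs to one of the sets

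$$\mathscr A_1=\{I:\mu_I>1\},\qquad\mathscr A_2=\{I:\zeta_I^*>t_I-1\},$$

both restricted to levels at most $J$.

The set $\mathscr A_1$ is not random. A ball of radius $b$ for the distance $d$ has at most $6^b$ elements. By (10), the number $n_\ell$ of intervals of length $\ell h$ within distance $b$ of $\mathscr A_1$ is therefore at most $c^b(\tau\ell^{s+\beta})^p$. In particular $n_\ell=0$ unless $\ell^{s+\beta}\ge c^{-b}/\tau$. By (18), the noise from these intervals has $L^r$ norm bounded in $\bar r$th mean by

$$\frac{c\phi}{\tau}\sum_\ell\ell^{-e_1}n_\ell^{1/\bar r}\le c^b\phi\,\tau^{p/\bar r-1}\sum_{\ell^{s+\beta}\ge c^{-b}/\tau}\ell^{-e_2}\le c^b\phi\,\tau^{-\rho}=o(\phi).$$

Here we used $e_1/(s+\beta)=1-\rho$.

Next, $E\zeta_I^*=o(L^{1/4})$. For small $\delta$, Gaussian concentration gives

$$P(I\in\mathscr A_2)\le N_I^{-1}e^{-\sqrt L/8}.$$

The sum of $N_I^{-1}$ over level $j$ is at most $2(j+1)$. Hence $E\#\mathscr A_2\le cJ^2e^{-\sqrt L/8}\to0$ for both choices of $J$. This suffices for convergence in probability.

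For the moment bound let $J=J_s$, so that only $e^{O(L)}$ intervals are involved. For any event $G$ and small $\delta$, we have $E\zeta_I^{\bar r}1_G\le L^{\bar r}P(G)+e^{-L^2/4}$. Consequently

$$E\sum_I\zeta_I^{\bar r}\,1\{d(I,\mathscr A_2)<b\}\le6^bL^{\bar r}E\#\mathscr A_2+o(1)=o(1).$$

By (13), these intervals contribute at most $c\,\delta\,2^{(J+b)e_1}\le c^b\delta^\rho=o(\phi)$ in $\bar r$th mean. The first term of (17) is thus negligible.

### 5.2. Reduction to finitely many coefficients

Put $a_I=|I|^\beta\|Q_If\|_\infty/(\delta\tau)$. By (10), and by taking $u=Q_If$ in the definition of $T_I$,

$$\sum_{|I|=\ell h}a_I^p\le c\,\ell^{p(s+\beta)},\qquad T_I\ge c^{-1}\tau a_I-\zeta_I.\tag{19}$$

Fix $\eta\in(0,1)$ and define the nonrandom set

$$S=\{I:\ \eta h\le|I|\le h/\eta,\ a_I>\eta\}.$$

Its size is bounded in terms of $\eta$. Since $2^Jh\to\infty$, all intervals with $|I|\ge\eta h$ eventually have level at most $J$. Their thresholds satisfy $t_I\le(1+o(1))\tau$.

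If such an interval has $w_I<1$, it is not flagged, and (19) gives $a_I\le c(1+\zeta_I)$. For $\ell>1/\eta$ it follows that

$$E\sum_{|I|=\ell h}\{(1-w_I)a_I\}^{\bar r}\le c\sum_{|I|=\ell h}a_I^p\,E(1+\zeta_I)^{\bar r-p}\le c\,\ell^{p(s+\beta)}.$$

By (18), this level contributes at most $c\phi\ell^{-e_2}$. For $\ell\le1/\eta$ we bound the terms outside $S$ deterministically, as in (14). Altogether,

$$\Big(E\Big\|\sum_{I\notin S}(1-w_I)Q_If\Big\|_r^{\bar r}\Big)^{1/\bar r}\le c\,\omega(\eta)\,\phi,\tag{20}$$

with $c$ independent of $\eta$.

The remaining sum, over $S$, has norm at most $\phi$ times a nonrandom constant depending on $\eta$. Since $\eta$ is arbitrary, Proposition 1 follows once we prove the following claim. Every sequence $\delta\to0$, $f=f_\delta\in\mathscr F$, has a subsequence along which

$$P\Big\{\Big\|\sum_{I\in S}(1-w_I)Q_If\Big\|_r>\big(K+c\,\omega(\eta)\big)\phi\Big\}\to0,\tag{21}$$

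again with $c$ independent of $\eta$.

### 5.3. Limiting profiles

Pass to a subsequence on which $\#S$ is constant, and label the members of $S$. We may assume that each distance between two members, or between a member and $\{0,1\}$, is either $O(h)$ or of larger order than $h$. This divides $S$ into clusters of diameter $O(h)$, whose mutual distances are of larger order.

If a cluster is within $O(h)$ of the boundary, its members have bounded $N_I$, so $t_I=o(\tau)$. By (19) they are all flagged with probability tending to one. Such a cluster contributes nothing to (21).

For each remaining cluster choose a point $x_i\in h\mathbb Z$ within $O(h)$ of it, and put

$$F_{\delta,i}(t)=\frac{f(x_i+ht)}{Ch^s}.$$

The domains of these functions exhaust $\mathbb R$. By a diagonal argument we may assume that $x_i/h$ is eventually constant modulo each power of two. The rescaled dyadic intervals then stabilize to a grid, and the rescaled cluster to a finite subset $S_i$ of that grid.

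Subtract from $F_{\delta,i}$ a best $L^1[0,1]$ approximation by a polynomial of degree less than $m$. By (11), the resulting functions are bounded in $L^1$ on every bounded interval. By (12), they can be approximated there, uniformly in $\delta$, by piecewise polynomials on a fixed fine mesh. Along a further subsequence they therefore converge in $L^1_{\rm loc}$ to a function $F_i$. Fixed windows around different clusters are eventually disjoint, so Fatou's lemma gives

$$[(F_i)_i]\le1.\tag{22}$$

Let $U$ be the space of compactly supported dyadic piecewise polynomials of degree less than $M$ that have $M$ vanishing moments. Each cluster is of one of two kinds.

*Strong clusters: $\int F_iu>\gamma\|u\|_*$ for some $u\in U$.* Because $b\to\infty$, the function $u_\delta=u((\cdot-x_i)/h)$ eventually belongs to $V_I$ for every $I$ in the cluster. Moreover,

$$\frac{Y(u_\delta)}{\delta\|u_\delta\|_*}=\tau\Big(\frac{\int F_iu}{\gamma\|u\|_*}+o(1)\Big)+O_P(1).$$

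This exceeds $t_I$ with probability tending to one. Again the cluster contributes nothing.

*Weak clusters: $|\int F_iu|\le\gamma\|u\|_*$ for all $u\in U$.* By duality there is $g_i\in\mathcal H$, with $\|g_i\|_H\le\gamma$, such that $F_i-g_i$ annihilates $U$. On any interval with integer endpoints, every dyadic piecewise polynomial projection of $F_i-g_i$ is then a single polynomial. Hence $F_i-g_i$ is a polynomial. For almost every $t$, the polynomial $\Delta_t^m(F_i-g_i)$ belongs to $L^p+L^{1/\beta}$ and so vanishes. Thus $F_i-g_i$ has degree less than $m$.

Let $\mathbf g$ be the tuple formed by the weak clusters. Then $[\mathbf g]\le1$ by (22), and $\|\mathbf g\|_H\le\gamma$. Also $Q_IF_{\delta,i}\to Q_Ig_i$ uniformly, for each interval $I$ of the $i$th grid. The definition of $S$ gives $|I|^\beta\|Q_Ig_i\|_\infty\le\gamma\eta$ when $I\notin S_i$ and $\eta\le|I|\le1/\eta$. Lemmas 2 and 3 now yield

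$$\Big\|\Big(\sum_{I\in S_i}Q_Ig_i\Big)_i\Big\|_r\le K\gamma^\rho+c\,\omega(\eta).\tag{23}$$

Finally, each cluster has bounded diameter for $d$, and $|w_I-w_{I'}|\le d(I,I')/b$. Within a cluster, the factors $1-w_I$ therefore equal a common number in $[0,1]$, up to an error $O(1/b)$. Different clusters have disjoint supports. Rescaling (23) by (16) gives (21), and Proposition 1 is proved. ∎

This establishes the upper bounds in Theorems 1 and 2 for $r<\infty$.

### 5.4. Uniform loss

Let $r=\infty$, so that $s>0$, and write $\hat f=\hat f_{J_s}$. Let $f^\circ$ be the projection of $Y$ on the dyadic piecewise polynomials of degree less than $M$ and mesh $2^{-b}h$. With $\pi$ the nearest point map from $\mathbb R$ to $[-K\phi/2,K\phi/2]$, define

$$f^*=\hat f+\pi(f^\circ-\hat f).$$

Let $\Omega$ be the union of the intervals in $S$. Off $\Omega$ we use

$$|f^*-f|\le K\phi/2+|\hat f-f|.$$

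By Section 5.1 and (20), the supremum of the last term off $\Omega$ is at most $\{c\,\omega(\eta)+o(1)\}\phi$ in $\bar r$th mean.

On $\Omega$ we use the fact that $\pi$ is a contraction:

$$|f^*-f|\le\big(\|\hat f-f\|_\infty-K\phi/2\big)_++|f^\circ-f|.$$

By Proposition 1, the first term is at most $\{K/2+o(1)\}\phi$ in $\bar r$th mean. The bias of $f^\circ$ is $O(2^{-bs}\phi)$ by (10). The nonrandom set $\Omega$ consists of $O(2^b)$ cells of the mesh. The supremum over $\Omega$ of the noise in $f^\circ$ is therefore $O(c^b\delta h^{-\beta})=O(c^b\phi/\tau)=o(\phi)$ in $\bar r$th mean.

Letting $\eta\to0$ proves the upper bound $\{K/2+o(1)\}\phi$. ∎

## 6. Lower bounds

We may let the statistician observe (3) on the whole line. Adding $f_1\in C_c^\infty$ to the signal then has likelihood ratio $\exp(a\xi-a^2/2)$, where $a=\|f_1\|_H/\delta$ and $\xi$ is standard normal. If $P'$ and $P''$ are Gaussian laws related in this way, the Neyman–Pearson lemma gives $P''(G)\le\Phi(\Phi^{-1}(P'(G))+a)$ for every event $G$. Since $\Phi^{-1}(hL)\sim-\tau$, for each fixed $\theta<1$ we have

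$$a\le\theta\tau\ \text{ and }\ P'(G)\le hL\quad\Longrightarrow\quad P''(G)=o(1),\tag{24}$$

uniformly in $G$.

### 6.1. Finite $r$

Fix $\eta>0$. By scaling, there is a tuple $\mathbf g=(g_1,\dots,g_k)$ in $C_c^\infty$ with

$$[\mathbf g]<1,\qquad\|\mathbf g\|_H<\gamma,\qquad\|\mathbf g\|_r>(1-\eta)K\gamma^\rho.\tag{25}$$

Choose $k$ disjoint closed subintervals of $[1/4,3/4]$. In the $i$th, choose a set $\mathscr X_i$ of order $1/h$ points such that the bumps

$$f_{i,x}=Ch^sg_i((\cdot-x)/h),\qquad x\in\mathscr X_i,$$

have disjoint supports inside that subinterval. For $\mathbf x\in\prod_i\mathscr X_i$, let $f_{\mathbf x}=\sum_if_{i,x_i}$.

For $t$ below a fixed positive number, the functions $\Delta_t^mf_{i,x_i}$ have disjoint supports. For larger $t$ their $L^p$ norms are $O(h^\sigma)$. Hence $[f_{\mathbf x}]\le C[\mathbf g]+o(1)$. For small $\delta$ we conclude that $f_{\mathbf x}\in\mathscr F$ and

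$$(1-\eta)K\phi\le\|f_{\mathbf x}\|_r\le K\phi .$$

Given an estimate $\tilde f$, define

$$G_{i,x}=\big\{\|\tilde f\|_r\le2K\phi,\ \ \|\tilde f\,1_{\operatorname{supp}f_{i,x}}\|_r>\eta K\phi/k\big\}.$$

For each $i$, at most $(2k/\eta)^r$ of these events can occur together. Fix all locations except the $i$th, and let $P'$ be the law of the data when the $i$th bump is deleted. Then $\sum_xP'(G_{i,x})\le(2k/\eta)^r$. So $P'(G_{i,x})\le hL$ for all but a proportion $O(1/L)$ of the points $x\in\mathscr X_i$.

By (16), (24) and (25), the average of $P_{f_{\mathbf x}}(G_{i,x_i})$ over $\mathbf x$ tends to zero, uniformly in $\tilde f$. Hence some $\mathbf x$ satisfies $P_{f_{\mathbf x}}(\bigcup_iG_{i,x_i})=o(1)$. Outside this union, either $\|\tilde f\|_r>2K\phi$, or the restriction of $\tilde f$ to the support of $f_{\mathbf x}$ has norm at most $\eta K\phi$. In both cases

$$\|\tilde f-f_{\mathbf x}\|_r\ge(1-2\eta)K\phi .$$

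This completes the proof of Theorem 2, and that of Theorem 1 for $r<\infty$. ∎

### 6.2. Uniform loss

Take a single function $g$ satisfying (25). Place bumps $f_1,\dots,f_N$ of this shape in $[1/4,3/4]$ at spacing $hL^2$, so that $2\log N\sim\tau^2$. Their likelihood ratios against $f=0$ are $\mathcal L_i=\exp(a\xi_i-a^2/2)$, where $a/\tau$ tends to a limit in $(0,1)$.

For functions with disjoint supports, the inner product in $\mathcal H$ has kernel $\text{const}\cdot|x-y|^{-2H}$. The constant is zero when $H=1/2$. Hence distinct $\xi_i$ have correlation $O(L^{-2})$.

Let $\mathcal L_i'=\mathcal L_i1\{\xi_i\le a+\sqrt a\}$. Then $E_0\mathcal L_i'\to1$, and for $i\ne i'$,

$$E_0(\mathcal L_i')^2\le e^{a^2/2+a^{3/2}}=o(N),\qquad E_0\mathcal L_i'\mathcal L_{i'}'\le e^{O(a^2/L^2)}\to1.$$

It follows that $N^{-1}\sum_i\mathcal L_i\to1$ in $L^1(P_0)$.

Put $A=\|f_1\|_\infty\ge(1-\eta)K\phi$ and $X=\min(\|\tilde f\|_\infty,A)$. Then

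$$E_0\|\tilde f\|_\infty+\frac1N\sum_iE_{f_i}\|\tilde f-f_i\|_\infty\ge E_0X+A-\frac1N\sum_iE_{f_i}X=A(1-o(1)).$$

At least one of these risks is therefore at least $A(1/2-o(1))$. Jensen's inequality extends the bound to $\nu\ge1$. Theorem 1 is proved. ∎

### 6.3. Coordinatewise rules

We prove Theorem 3. For $\lambda\ne\mu$ and real $t$, orthonormality gives $1\le\|\psi_\lambda\|_H\|\psi_\lambda-t\psi_\mu\|_*$. Minimizing over $t$ shows that

$$1-\kappa^2\ge(\|\psi\|_H\|\psi\|_*)^{-2}>0.$$

This is a special case of Wang's near independence. Put $\vartheta=\{(1+\kappa)/2\}^{1/2}$.

**Lemma 4.** *Every $g\in C_c^\infty$ has a translate $g_t=g(\cdot-t)$ such that $|\int g_t\psi_\lambda|\le\vartheta\|g\|_H\|\psi_\lambda\|_*$ for all $\lambda$.*

*Proof.* Let $O_\lambda$ be the set of $t$ at which the inequality fails. It is open and bounded. For $\lambda\ne\mu$, the functions $\psi_\lambda/\|\psi_\lambda\|_*\pm\psi_\mu/\|\psi_\mu\|_*$ have $\|\cdot\|_*$ norm at most $2\vartheta$. By duality, $O_\lambda$ and $O_\mu$ are disjoint. Since $\mathbb R$ is connected, the sets $O_\lambda$ do not cover it. ∎

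Choose $\mathbf g$ as in (25), with $\gamma/\vartheta$ in place of $\gamma$. Translate each entry as in Lemma 4; this changes none of the three norms. Let $r'$ be conjugate to $r$. The wavelets span a dense subspace of $L^{r'}$, so there are finite wavelet combinations $u_i$ with

$$\|(u_i)_i\|_{r'}\le1,\qquad\sum_i\int g_iu_i>(1-\eta)K(\gamma/\vartheta)^\rho .$$

Construct the sets $\mathscr X_i$ as in Section 6.1, using multiples of $Rh$ for a large fixed power of two $R$. For $x\in\mathscr X_i$, the function $u_i((\cdot-x)/h)$ is then a combination of a bounded number of wavelets of width comparable with $h$. We arrange that their supports lie in the $i$th subinterval and are disjoint for different $x$.

Let $\tilde f$ be coordinatewise. We may assume that $E_0\|\tilde f\|_r^r=O(\phi^r)$. For fixed $\eta'>0$, put

$$G_\lambda=\Big\{\Big|\int\tilde f\psi_\lambda\Big|>\eta'\phi\,h^{1/2-1/r}\Big\}.$$

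Hölder's inequality and bounded overlap show that the sum of $P_0(G_\lambda)$ over all the wavelets just described is $O(1)$. We can therefore choose $x_i\in\mathscr X_i$ so that $P_0(G_\lambda)=O(h)$ for every wavelet occurring in $u_i((\cdot-x_i)/h)$.

The event $G_\lambda$ depends only on $Y(\psi_\lambda)$. Under $f_{\mathbf x}$, the standardized mean of that variable has absolute value at most $\tau\vartheta\|\mathbf g\|_H/\gamma_\delta\le\theta\tau$, for some $\theta<1$. Applying (24) to this one coordinate gives $P_{f_{\mathbf x}}(G_\lambda)\to0$.

The function $u=h^{-1/r'}\sum_iu_i((\cdot-x_i)/h)$ has $\|u\|_{r'}\le1$. With probability tending to one,

$$\|\tilde f-f_{\mathbf x}\|_r\ge\int(f_{\mathbf x}-\tilde f)u\ge\big\{(1-\eta)K\vartheta^{-\rho}-O(\eta')\big\}\phi .$$

Let $\eta'\to0$, then $\eta\to0$, and compare with Theorem 1. ∎

## 7. Proof of Theorem 4

Here $\delta=vn^{H-1}$ and $s>0$. Take $J=J_s$, so that $2^J\asymp n^{\beta/(s+\beta)}$. For intervals of level at most $J+b$, the product $n|I|$ is then at least a fixed positive power of $n$.

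*Upper bound.* Define

$$Y_n(u)=\sum_ky_k\int_{(k-1)/n}^{k/n}u,\qquad \hat u_n(\xi)=\sum_ke^{-ik\xi/n}\int_{(k-1)/n}^{k/n}u .$$

By (9),

$$\operatorname{Var}Y_n(u)=\delta^2\,\frac{c_H}{2\pi}\int_{-n\pi}^{n\pi}|\hat u_n(\xi)|^2|\xi|^{1-2H}\Lambda(\xi/n)\,d\xi.\tag{26}$$

Let $u\in V_I$ with $\|u\|_*=1$. Lemma 1 gives $\|u\|_1\le c^b|I|^{1-H}$ and $\mathrm{TV}(u)\le c^b|I|^{-H}$. For $|\xi|\le n\pi$ we have

$$|\hat u_n(\xi)-\hat u(\xi)|\le|\xi|\,\|u\|_1/n,\qquad|\hat u_n(\xi)|\le c\,\mathrm{TV}(u)/|\xi|,$$

the second bound by summation by parts. Use the first bound for $|\xi|\le(n/|I|)^{1/2}$, where $\Lambda(\xi/n)\to1$ uniformly, and the second elsewhere. The square of each bound, integrated against $|\xi|^{1-2H}$ over its range, is at most $c^b(n|I|)^{-H}=o(1)$. Thus

$$\operatorname{Var}Y_n(u)\le(1+o(1))\,\delta^2\|u\|_*^2,\tag{27}$$

uniformly over $u\in V_I$ and levels at most $J+b$. The same argument applies to polynomials of degree less than $M$ on $[0,1]$.

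The mean of $Y_n(u)$ is $\int f_nu$, where $f_n$ is the step function with values $f(k/n)$. Since $f$ is bounded and $\sigma>1/p$, the standard embeddings give

$$\|f_n-f\|_p=O(n^{-\sigma'}),\qquad\|f_n-f\|_\infty=O(n^{-s'})$$

for all $\sigma'<\min(\sigma,1)$ and $s'<\min(s,1)$. Let $\Pi$ be the projection on the piecewise polynomials of degree less than $M$ at level $J+b$, and put $\bar f=f+\Pi(f_n-f)$. Then $\int\bar fu=\int f_nu$ for every $u$ used by the estimate. Because $\beta\sigma/(s+\beta)<\min(\sigma,1)$ and $\beta s/(s+\beta)<\min(s,1)$,

$$\|\bar f-f\|_p=o(2^{-(J+b)\sigma}),\qquad\|\bar f-f\|_\infty=o(h^s).$$

By interpolation, $\|\bar f-f\|_r=o(\phi)$. The $L^p$ bound shows that $\bar f$ satisfies the first inequality in (10) at all levels, and the second at levels up to $J$. The uniform bound shows that $\bar f$ and $f$ have the same limiting profiles in Section 5.3.

These are the only properties of the signal used in Proposition 1. Of the noise, that proof used only Gaussianity and upper bounds on variances within each block. By (27) it applies to $Y_n$ and $\bar f$, with $\delta$ replaced by $(1+\eta)\delta$. Hence $\limsup R_n/\phi\le(1+\eta)^\rho K$ for every $\eta>0$.

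*Lower bound.* The functions of Section 6.1 tend to zero uniformly, so they satisfy $\|f\|_\infty\le C$. For one bump $f_1$, set

$$A_n(\xi)=n^{-1}\sum_kf_1(k/n)e^{-ik\xi/n}.$$

By (9) and the Cauchy–Schwarz inequality, the squared Mahalanobis length of the vector $(f_1(k/n))_k$ is at most

$$\frac1{2\pi c_H\delta^2}\int_{-n\pi}^{n\pi}|A_n(\xi)|^2\,\frac{|\xi|^{2H-1}}{\Lambda(\xi/n)}\,d\xi.\tag{28}$$

Since $nh\to\infty$, the quantity $|A_n(\xi/h)|/(Ch^{s+1})$ converges to $|\hat g_i(\xi)|$, uniformly in the location of the bump. Summation by parts bounds it by a constant times $(1+|\xi|)^{-2}$ for $|\xi|\le\pi nh$. By dominated convergence, (28) equals $(1+o(1))\|f_1\|_H^2/\delta^2$. Thus (24) applies as before, and the argument of Section 6.1 gives $\liminf R_n/\phi\ge K$. ∎

## 8. Discussion

### 8.1. The role of correlation

A coordinatewise rule sees a bump $g$ only through the separate ratios $|\int g\psi_\lambda|/\|\psi_\lambda\|_*$. The estimate (8) sees, in the limit, the full norm $\|g\|_H$. Near independence makes the two approaches agree in rate. Theorem 3 shows that they disagree in the constant, for every Daubechies wavelet and every $H\in[1/2,1)$.

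### 8.2. The factor one half

Pure noise produces many patterns that resemble a bump just below the detection limit. For finite $r$, the cost of responding to these patterns adds up, so a weak bump must be given up entirely. Under uniform loss the costs do not add, and the estimate can move halfway toward every candidate. The proof needs $p<\infty$, which limits the number of true bumps. It does not apply to Hölder balls.

### 8.3. Scope

We have not treated the zone $\sigma\ge(1-H)(r-p)/p$, or unknown $H$ and $\delta$. Theorem 2 gives adaptation in probability, and we make no such claim for moments. Tsybakov (1998) shows that adaptation has a price for moments of the uniform loss. The blocks in (8) grow very slowly, and the results give no guarantee at moderate sample sizes.
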